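\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{The number of local minimizers\\ under prescribed quadratic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic function has at most one local-nonglobal minimizer on a sphere (Mart\'inez) and, under joint definiteness, at most two on a general quadric (Ai, Zhang and Yuan). We determine how far this phenomenon extends. For every prescribed system of $m$ quadratic equations, we find, up to a factor depending only on $m$, the largest number of regular strict local minimizers that a quadratic objective can have. There are two cases. If every component of the regular feasible set is a hypersurface in an affine subspace, the number is at most $3\cdot2^{m-1}$, and this bound is tight. Otherwise the number is comparable to $\prod_i(1+\rho_i)$, where $\rho_1,\dots,\rho_m$ are the successive minimal ranks in the span of the constraint Hessians. In the second case it is a fixed fraction of the number of all complex KKT points. No definiteness or genericity is assumed. As an application, the order of the number of local minimizers of the Celis--Dennis--Tapia subproblem is determined for every pair of ellipsoids.
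\end{abstract}

\noindent{\bf Mathematics Subject Classification} 90C20, 90C26, 90C46, 14P05

\section{Introduction}

Consider the quadratic program
\[
(QP)\qquad \min_{x\in\R^n}\{f_0(x)\mid f_i(x)\le0,\ i=1,\dots,m\}
\]
together with its equality form
\[
(QPE)\qquad \min_{x\in\R^n}\{f_0(x)\mid f_i(x)=0,\ i=1,\dots,m\},
\]
where $f_i(x)=x^TA_ix+2b_i^Tx+c_i$ and every $A_i$ is real symmetric. For $m=1$ these are the two forms of the generalized trust-region subproblem. For $m=2$ and $A_1,A_2\succ0$, $(QP)$ is the Celis--Dennis--Tapia (CDT) subproblem \cite{cdt}. For a set $F\subseteq\R^n$, let
\[
\ell(F):=\sup_{\deg f_0\le2}\ \#\{\text{strict local minimizers of $f_0$ on $F$}\}.
\]
Our aim is to read off $\ell(F)$ from the constraints that define $F$.

For one constraint the picture is well understood. In 1994, Mart\'inez \cite{martinez} proved that a quadratic function has at most one local-nonglobal minimizer on a ball or a sphere. This fact underlies global algorithms for problems with additional ball and linear constraints \cite{beck,bienstock}. For a general quadric under joint definiteness assumptions, bounds linear in $n$ were obtained by Taati and Salahi \cite{taati} in 2020 and by Wang, Song and Xia \cite{wang} in 2021. Song, Wang, Liu and Xia \cite{song} conjectured that there are at most two local-nonglobal minimizers. In 2024, Ai, Zhang and Yuan \cite{ai} proved this whenever some linear combination of $A_0$ and $A_1$ is definite.

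Much less is known for several constraints. Optimality conditions for two constraints and the location of the multipliers were studied in \cite{bomze,chen,peng}. Nie and Ranestad \cite{nie} showed that $(QPE)$ with generic data has $2^m\binom nm$ complex KKT points. For $m=1$ this number is $2n$, so it can be very far from the number of local minimizers. In the other direction, Degtyarev, Itenberg and Kharlamov \cite{dik} constructed three real quadrics in projective $n$-space whose intersection has about $n^2/4$ components. Their result indicates that specially designed systems can be complicated, but it gives no information about a system that is fixed in advance.

In this paper the constraints are arbitrary and fixed, and only the objective varies. A feasible point is \emph{regular} if the gradients of the active constraints are linearly independent there. Throughout, $X$ denotes a nonempty relatively open subset of the set of regular feasible points of $(QPE)$, for example that whole set. Thus $X$ is an analytic manifold of dimension $n-m$. Put $A(\mu):=\sum_{i=1}^m\mu_iA_i$. The answer involves two invariants.

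\begin{definition}
The set $X$ is \emph{of hypersurface type} if each of its connected components lies in an affine subspace of dimension $n-m+1$. The $i$th \emph{successive rank} $\rho_i$ is the least integer $r\ge0$ such that $\{\mu\in\R^m\mid\rank A(\mu)\le r\}$ contains $i$ linearly independent vectors. Thus $\rho_1\le\dots\le\rho_m$, and we write
\[
\Pi:=(1+\rho_1)(1+\rho_2)\cdots(1+\rho_m).
\]
\end{definition}

Our contributions are the following.
\begin{itemize}
\item If $X$ is of hypersurface type, then $\ell(X)\le3\cdot2^{m-1}$, and the bound is tight. In \emph{every} other case,
\[
(200m^5)^{-m}\,\Pi\ \le\ \ell(X)\ \le\ 2^m\,m!\,\Pi
\]
(Theorem \ref{th:main}). The lower bound is the main result.
\item Consequently, for fixed $m$, a dimension-free bound like those of \cite{martinez,ai} has only two possible causes. Either the constraints reduce to one constraint on each component, or all their Hessians have bounded rank.
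\item The order of $\ell$ is also determined for inequality constraints under regularity (Corollary \ref{co:ineq}).
\item For the CDT subproblem no regularity is needed. Apart from explicit exceptions with at most $8$ strict local minimizers, every pair of ellipsoids has $\ell$ of order $n\cdot\min_\lambda\rank(A_2-\lambda A_1)$, with absolute constants (Theorem \ref{th:cdt}).
\end{itemize}

Section \ref{sec:basic} develops a stable way of counting minimizers and proves the upper bounds. Section \ref{sec:number} proves the lower bound, first for a product of paraboloids and then for a general $X$, in which such a product is found by magnifying a neighborhood of one point. Section \ref{sec:cdt} treats inequalities and the CDT subproblem.

\medskip
\noindent{\bf Notation:} ``Quadratic'' means of degree at most two. We write $H(\mu)=A_0+A(\mu)$, $J(x)=[\nabla f_1(x),\dots,\nabla f_m(x)]$, and $T_x$ for the tangent space $\{v\mid J(x)^Tv=0\}$. The adjugate and the least eigenvalue of a matrix $G$ are $\adj G$ and $\lambda_{\min}(G)$.

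\section{Basic properties of the local minimizers}\label{sec:basic}

Our constructions involve several limits, so we count objects that survive uniform approximation. In the next definition and lemma, all spaces are locally compact metric spaces and all functions are continuous.

\begin{definition}
A \emph{well} of $\varphi:Z\to\R$ is an open set $U\subseteq Z$ with compact closure that contains a point $u$ with $\varphi(u)<\varphi(v)$ for all $v\in\partial U$. We denote by $w(\varphi)$ the supremum of the number of pairwise disjoint wells.
\end{definition}

Every well contains a local minimizer, and $N$ strict local minimizers give $N$ disjoint wells.

\begin{lemma}\label{le:wells}
{\bf(a)} If $\varphi_\varepsilon\to\varphi$ uniformly on compact sets, each well of $\varphi$ is a well of $\varphi_\varepsilon$ for small $\varepsilon$.

\noindent{\bf(b)} Let $\psi\ge0$ and $Z_0=\{\psi=0\}$. If $\varphi|_{Z_0}$ has $N$ disjoint wells, then $\varphi+K\psi$ has $N$ disjoint wells for large $K$.

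\noindent{\bf(c)} Let $\varphi(u)=\min_v\tilde\varphi(u,v)$. If $\{(u,v)\mid u\in B,\ \tilde\varphi(u,v)\le\alpha\}$ is compact for all compact $B$ and all $\alpha$, then $w(\tilde\varphi)\ge w(\varphi)$.

\noindent{\bf(d)} The function $\varphi(u,v)=\varphi_1(u)+\varphi_2(v)$ satisfies $w(\varphi)\ge w(\varphi_1)w(\varphi_2)$.
\end{lemma}

\begin{proof}
Part (a) holds because $\partial U$ is compact. Part (d) holds because a product of wells is a well.

For (b), let $U_p\subseteq Z_0$ be disjoint wells with points $u_p$ as in the definition. The sets $B_p=\{u\in\overline U_p\mid\varphi(u)\le\varphi(u_p)\}$ are compact and contained in $U_p$. Choose disjoint open neighborhoods $V_p$ of $B_p$ in $Z$, with compact closures, such that $\overline V_p\cap Z_0\subseteq U_p$. Then $\psi>0$ on the compact set $\{u\in\partial V_p\mid\varphi(u)\le\varphi(u_p)\}$. Hence $V_p$ is a well of $\varphi+K\psi$ for large $K$.

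For (c), let $U$ be a well of $\varphi$, and choose $\alpha$ above $\min_U\varphi$ and below all values on $\partial U$. Then $\{(u,v)\mid u\in U,\ \tilde\varphi(u,v)<\alpha\}$ is a well of $\tilde\varphi$.
\end{proof}

A KKT pair $(x,\mu)\in X\times\R^m$ is \emph{nondegenerate} if the restriction of the form $H(\mu)$ to $T_x$ is nonsingular. A nondegenerate local minimizer satisfies the second-order sufficient condition. By the implicit function theorem, it persists under small perturbations of all the data.

\begin{lemma}\label{le:generic}
If $A_0$ is nonsingular, then for almost every $b_0$ all KKT pairs on $X$ are nondegenerate and have $\det H(\mu)\ne0$. Hence the following statements are equivalent for an integer $N$:

{\bf(i)} $\ell(X)\ge N$;

{\bf(ii)} some quadratic function has $N$ disjoint wells on $X$;

{\bf(iii)} some quadratic function has $N$ nondegenerate local minimizers on $X$, with distinct objective values and with $\det H(\mu)\ne0$.
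\end{lemma}

\begin{proof}
The KKT pairs form the preimage of $b_0$ under the map $(x,\mu)\mapsto-H(\mu)x-\sum_i\mu_ib_i$ from the $n$-dimensional manifold $X\times\R^m$ to $\R^n$. Its derivative is invertible exactly at the nondegenerate pairs. Its critical values form a null set by Sard's theorem. The set $\{\det H(\mu)=0\}$ is null in $X\times\R^m$, so its image is null too. This proves the first assertion.

The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) are clear. Under (ii), perturb $A_0$ and $b_0$ as above and use Lemma \ref{le:wells}(a) to get minimizers $x^1,\dots,x^N$. The objective value at $x^p$ is a smooth function of $b_0$ with gradient $2x^p$. So one more small perturbation makes these values distinct.
\end{proof}

By (iii), all but at most one of the minimizers counted by $\ell(X)$ may be taken to be local-nonglobal.

For the upper bounds we use the dual function. Put $b(\mu)=b_0+\sum_i\mu_ib_i$ and $c(\mu)=c_0+\sum_i\mu_ic_i$. Where $\det H(\mu)\ne0$, define
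\[
x(\mu)=-H(\mu)^{-1}b(\mu),\qquad \theta(\mu)=c(\mu)-b(\mu)^TH(\mu)^{-1}b(\mu).
\]
With $J=J(x(\mu))$, differentiation gives
\begin{equation}\label{eq:dual}
\partial_i\theta(\mu)=f_i(x(\mu)),\qquad\nabla^2\theta(\mu)=-\tfrac12J^TH(\mu)^{-1}J.
\end{equation}
Thus the multipliers of the minimizers in (iii) are distinct critical points of $\theta$. The Schur complement formula for the KKT matrix shows that $\nabla^2\theta$ is nonsingular at each of them.

\begin{lemma}\label{le:upper}
One always has $\ell(X)\le2^m\,m!\,\Pi$.
\end{lemma}

\begin{proof}
After an invertible linear recombination of the constraints, $\rank A_i\le\rho_i$ for all $i\ge1$. Write $\theta=P/D$, where
\[
D=\det H(\mu),\qquad P=\det\begin{bmatrix}H(\mu)&b(\mu)\\b(\mu)^T&c(\mu)\end{bmatrix}.
\]
The coefficient matrices of $\mu_i$ have ranks at most $\rho_i$ and $\rho_i+2$, respectively. These numbers bound the degrees of $D$ and $P$ in $\mu_i$. So each of the $m$ polynomials $D^2\partial_j\theta=D\,\partial_jP-P\,\partial_jD$ has degree at most $2\rho_i+2$ in $\mu_i$. By the multihomogeneous B\'ezout theorem \cite{morgan}, they have at most $m!\prod_i(2\rho_i+2)$ isolated common zeros in $\C^m$. The multipliers in Lemma \ref{le:generic}(iii) are such zeros.
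\end{proof}

\begin{remark}\label{re:complex}
The same argument works over $\C$. Hence $2^mm!\,\Pi$ also bounds the number of regular nondegenerate complex KKT points of any quadratic objective.
\end{remark}

In the jointly definite case the next lemma follows from \cite{ai}. We need it without that hypothesis. The proof is a variant of the analysis of the secular function in \cite{martinez,ai}.

\begin{lemma}\label{le:one}
If $m=1$, then $\ell(X)\le3$.
\end{lemma}

\begin{proof}
Take finitely many minimizers as in Lemma \ref{le:generic}(iii). After a small perturbation and a translation, $A_1$ is nonsingular, $\det H(\mu)$ has simple roots, and $b_1=0$. At each minimizer, $H(\mu)$ is positive definite on a hyperplane. If $H(\mu)\succ0$, the point is the unique global minimizer. Otherwise $H(\mu)$ has exactly one negative eigenvalue and $J^TH(\mu)^{-1}J<0$. By \eqref{eq:dual}, $\mu$ is then a zero of $\theta'$ in
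\[
\Omega=\{\mu\mid H(\mu)\text{ is nonsingular with exactly one negative eigenvalue, and }\theta''(\mu)>0\}.
\]
It suffices to show that $\Omega$ is a union of at most two intervals.

A constant real congruence makes $H(\mu)$ block diagonal. Each real root $\lambda_j$ of $\det H$ gives a scalar block $a_j(\mu)=\pm(\mu-\lambda_j)$. Each pair of nonreal roots $\omega,\bar\omega$ gives a $2\times2$ block that is indefinite for all real $\mu$. For $\mu\in\Omega$, exactly one block fails to be positive definite. Call it exceptional. On the interval where a given block is the only exceptional one,
\[
\theta''=h-\sum_j\gamma_ja_j^{-3},\qquad\gamma_j\ge0,
\]
where $h$ comes from that block and the sum runs over the others. The function $g=(\sum_j\gamma_ja_j^{-3})^{-1/3}$ is concave there, by concavity of power means, or is identically $+\infty$. Moreover, $\theta''>0$ if and only if $h>0$ and $h^{-1/3}<g$.

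Suppose all blocks are scalar. At most two of them can be exceptional: the increasing one with the largest root and the decreasing one with the smallest root. In each case $h=\gamma|a_j|^{-3}$, so either $h=0$ or $h^{-1/3}$ is affine. Each case contributes at most one interval to $\Omega$.

Suppose there is a $2\times2$ block. Only this block can be exceptional, and $h=\operatorname{Re}(\gamma(\mu-\omega)^{-3})$ with $\gamma\in\C$. We may assume $\gamma\ne0$. In polar coordinates $\mu-\omega=re^{\mathrm i\alpha}$, we have $h=|\gamma|r^{-3}\cos(3\alpha-\alpha_0)$. This is positive on three sectors of angle $\pi/3$, and the line $\R-\omega$ meets at most two of them. On each sector, $\chi(\alpha)=\cos(3\alpha-\alpha_0)^{-1/3}$ is positive and convex. Hence $\chi+\chi''>0$, and $r\chi(\alpha)$ is a convex function on the sector. So $h^{-1/3}$ is convex on each of at most two intervals, and again each contributes at most one interval to $\Omega$.
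\end{proof}

\begin{lemma}\label{le:hyper}
If $X$ is of hypersurface type, then $\ell(X)\le3\cdot2^{m-1}$.
\end{lemma}

\begin{proof}
Let $X_0$ be a component of $X$, contained in an affine subspace $S$ of dimension $n-m+1$. If $X_0$ lies in a hyperplane of $S$, it is open in that hyperplane. In this case let $V$ be the complexification of the hyperplane.

Otherwise, choose a nonzero polynomial $g$ among the restrictions $f_i|_S$. One exists because $\dim X<\dim S$. No complex affine factor of $g$ can vanish on $X_0$, since its real and imaginary parts would do so too. As $X_0$ is connected and analytic, $g$ is an irreducible polynomial of degree two. Let $V$ be the complex quadric that it defines in the complexification of $S$. Then $X_0$ is Zariski dense in $V$, so all $f_i|_S$ are scalar multiples of $g$. Regularity gives $\nabla g\ne0$ on $X_0$. Thus $X_0$ is open in the regular part of $\{x\in S\mid g(x)=0\}$.

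In both cases $V$ is an irreducible component of $\{x\in\C^n\mid f_1=\dots=f_m=0\}$, because this set is smooth of dimension $n-m$ along $X_0$. All components of $X$ that belong to the same $V$ together carry at most one strict local minimizer if $\deg V=1$. They carry at most three if $\deg V=2$, by Lemma \ref{le:one}. By B\'ezout's inequality \cite{heintz}, the degrees of the irreducible components sum to at most $2^m$. The bound follows.
\end{proof}

\begin{example}\label{ex:tight}
On the hyperbola $yz=1$, the function $(y+z+3)^2$ has three strict local minimizers: its two zeros and the point $(1,1)$. Adding $m-1$ variables with constraints $u_i^2=1$ gives a set of hypersurface type with $3\cdot2^{m-1}$ strict local minimizers.
\end{example}

\section{The number of the local minimizers}\label{sec:number}

\subsection{On a product of paraboloids}

A \emph{model function} on $\R^{d_1}\times\dots\times\R^{d_r}$ is a function
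\[
Q\big(t_1,\dots,t_r,\|t_1\|^2,\dots,\|t_r\|^2\big)
\]
with $Q$ quadratic. In other words, it is a quadratic objective on a product of $r$ paraboloids. Let $W(d_1,\dots,d_r)$ be the supremum of $w$ over all model functions. By Lemma \ref{le:wells}(b), $W$ is nondecreasing in each $d_j$. We shall prove that $W$ is at least of order $d_1\cdots d_r$ when $r\ge2$.

The first lemma explains why two constraints behave so differently from one. Each additional paraboloid allows the objective to have high degree in one chosen coordinate of the first.

\begin{lemma}\label{le:degree}
Write $y=(\xi,\zeta)\in\R^k\times\R^{a-k}$ with $0\le k<a$, and let $s_2,\dots,s_r$ be coordinates of $\zeta$. For any quadratic polynomials $Q_{ji}$ in $a+1$ variables, the function
\[
\varphi(y)=\sum_{j=2}^r\sum_{i=0}^{L_j}s_j^i\,Q_{ji}(y,\|\xi\|^2)
\]
satisfies $w(\varphi)\le W\big(a,(a+2)(L_2+1),\dots,(a+2)(L_r+1)\big)$.
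\end{lemma}

\begin{proof}
Call a continuous function on $\R^a$ \emph{admissible} if it satisfies this bound. Admissibility is preserved by invertible linear changes of variables. By Lemma \ref{le:wells}(a), it is also preserved by locally uniform limits.

\emph{Step 1.} Fix $y_j\in\R^a$ and $\lambda_{ji}>0$, and put $\sigma_j=\|y-y_j\|^2$. We claim that
\begin{equation}\label{eq:fractions}
\sum_{j=2}^r\sum_{i=0}^{L_j}\frac{Q_{ji}(y,\|y\|^2)}{\sigma_j+\lambda_{ji}}
\end{equation}
is admissible. Regard $\sigma_j=z-2y_j^Ty+\|y_j\|^2$ as an affine function of $(y,z)$, where $z$ stands for $\|y\|^2$. Then
\[
R_{ji}=\lambda_{ji}+\|y-y_j\|^2+(\sigma_j+\lambda_{ji})^2
\]
is a positive definite quadratic form in $(1,y,z)$. So for large $K$ there are affine maps $\Lambda_{ji}$ into $\R^{a+2}$ with $KR_{ji}-Q_{ji}=\|\Lambda_{ji}(y,z)\|^2$. When $z=\|y\|^2$, we have $R_{ji}=(\sigma_j+\lambda_{ji})(1+\sigma_j+\lambda_{ji})$, and therefore
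\[
\frac{Q_{ji}}{\sigma_j+\lambda_{ji}}=\min_{v_{ji}\in\R^{a+2}}\Big\{K(1+\sigma_j+\lambda_{ji})+(\sigma_j+\lambda_{ji})\|v_{ji}\|^2-2v_{ji}^T\Lambda_{ji}(y,z)\Big\}.
\]
Put $t_1=y$ and $t_j=(v_{j0},\dots,v_{jL_j})$. The sum of the expressions in braces is a model function, because
\[
\sum_i\sigma_j\|v_{ji}\|^2=\sigma_j\|t_j\|^2
\]
and $\sigma_j$ is affine in $(t_1,\|t_1\|^2)$. Lemma \ref{le:wells}(c) proves the claim.

\emph{Step 2.} Take $\lambda_{ji}=(i+1)M$. For $l\le L_j$, the function $\sigma_j^l/\prod_{i=0}^{L_j}(1+\sigma_j/\lambda_{ji})$ is a linear combination of the fractions $1/(\sigma_j+\lambda_{ji})$. It tends to $\sigma_j^l$ as $M\to\infty$. Since the numerators in \eqref{eq:fractions} are arbitrary, every function $\sum_{j,i}\sigma_j^iQ_{ji}(y,\|y\|^2)$ is admissible.

\emph{Step 3.} Let $y_j$ be $-M$ times the unit vector of the coordinate $s_j$. Then $(\sigma_j-M^2)/(2M)=s_j+\|y\|^2/(2M)$ tends to $s_j$ as $M\to\infty$. Hence every function $\sum_{j,i}s_j^iQ_{ji}(y,\|y\|^2)$ is admissible.

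\emph{Step 4.} Substitute $\delta\zeta$ for $\zeta$ and rescale the coefficients. This shows that $\sum_{j,i}s_j^iQ_{ji}(y,\|\xi\|^2+\delta^2\|\zeta\|^2)$ is admissible for every $\delta>0$. Let $\delta\to0$.
\end{proof}

The degrees $L_j$ alone do not produce enough minimizers. The remaining factor comes from the least eigenvalue of a matrix polynomial. We build this polynomial by bordering, in the spirit of the classical symmetric determinantal representations \cite{dixon}.

\begin{lemma}\label{le:minors}
Let $p_0=1$, and let $p_1,\dots,p_k$ be monic real polynomials with simple zeros and $\deg p_j=4j$. Suppose that $p_{j-1}p_{j+1}<0$ at each real zero of $p_j$, for $1\le j<k$. Then there is a real symmetric $k\times k$ matrix polynomial $G(s)$, with leading term $s^4I$, whose leading principal minors are $p_1,\dots,p_k$.
\end{lemma}

\begin{proof}
Start with $G_1=p_1$, and suppose that $G_j$ of order $j<k$ has been constructed. At a zero $\omega$ of $p_j$, the matrix $\adj G_j(\omega)$ has rank one, because the zero is simple. Write $\adj G_j(\omega)=\kappa_\omega v_\omega v_\omega^T$. For nonreal $\omega$, take $\kappa_\omega=1$ and $v_{\bar\omega}=\bar v_\omega$. For real $\omega$, take $v_\omega$ real and $\kappa_\omega=\pm1$. The last diagonal entry of the adjugate then shows that $\kappa_\omega$ is the sign of $p_{j-1}(\omega)$.

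Consider the linear map $g\mapsto(v_\omega^Tg(\omega))_\omega$ from $\C^j$-valued polynomials of degree at most $3$ to $\C^{4j}$. If $g$ is in its kernel, then $G_j^{-1}g$ has no poles and tends to zero at infinity, so $g=0$. The map is therefore bijective.

By the sign hypothesis, there are numbers $\beta_\omega$ with $\kappa_\omega\beta_\omega^2=-p_{j+1}(\omega)$ and $\beta_{\bar\omega}=\bar\beta_\omega$ for all $\omega$. Let $g$ satisfy $v_\omega^Tg(\omega)=\beta_\omega$. It is real, by uniqueness. The polynomial $p_{j+1}+g^T(\adj G_j)g$ vanishes at all zeros of $p_j$, so it equals $\gamma p_j$ for a polynomial $\gamma$. Since $g^T(\adj G_j)g$ has degree at most $4j+2$, $\gamma$ is monic of degree four. The matrix
\[
G_{j+1}=\begin{bmatrix}G_j&g\\g^T&\gamma\end{bmatrix}
\]
has determinant $p_{j+1}$, which completes the induction.
\end{proof}

Next we separate scales, as in patchworking constructions \cite{viro}. Each ratio $p_j/p_{j-1}$ then governs the least eigenvalue on its own interval.

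\begin{lemma}\label{le:eigen}
For each $k\ge1$ there is a real symmetric $k\times k$ matrix polynomial $Y(s)$ of degree four such that $\lambda_{\min}(Y(s))$ has $k^2$ disjoint wells, all of them subintervals of $(0,k)$.
\end{lemma}

\begin{proof}
Put $t_{jl}=j-1+l/(2j)$ for $1\le l\le2j$, and
\[
p_j(s)=(s^2-j^2)\prod_{l=1}^{2j-1}\big((s-t_{jl})^2+\eta^2\big),\qquad q_j=p_j/p_{j-1},
\]
with $p_0=1$. For $\eta=0$, the function $q_j$ vanishes at $t_{j1},\dots,t_{j,2j}$ and is negative between these points. So we can fix a small $\eta>0$ such that, for all $j\le k$ and $l<2j$,
\begin{equation}\label{eq:three}
q_j\Big(\frac{t_{jl}+t_{j,l+1}}2\Big)<\min\{q_j(t_{jl}),\,q_j(t_{j,l+1})\}.
\end{equation}
The zeros of $p_j$ are simple. Its real zeros are $\pm j$, where $p_{j-1}>0$ and $p_{j+1}<0$. Let $G$ be given by Lemma \ref{le:minors}, and put $Y_\varepsilon=DGD$ with $D=\diag(\varepsilon,\varepsilon^2,\dots,\varepsilon^k)$. We claim that
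\begin{equation}\label{eq:limit}
\lim_{\varepsilon\to0}\varepsilon^{-2j}\lambda_{\min}(Y_\varepsilon(s))=q_j(s)\qquad\text{for }j-1<s\le j.
\end{equation}

For such $s$ we have $p_1(s),\dots,p_{j-1}(s)>0$ and $q_j(s)\le0$. The matrix $Y_\varepsilon(s)-\varepsilon^{2j}\alpha I$ is congruent to
\[
G(s)-\alpha\diag\big(\varepsilon^{2(j-i)}\big)_{i=1}^k.
\]
The leading $j\times j$ block converges to a matrix with leading minors $p_1,\dots,p_{j-1}$ and $p_j-\alpha p_{j-1}$. If $\alpha>q_j(s)$, the last of these is negative, so the matrix is not positive semidefinite for small $\varepsilon$. If $\alpha<q_j(s)$, the limit block is positive definite and the remaining diagonal entries tend to $+\infty$. The matrix is then positive definite for small $\varepsilon$. This proves \eqref{eq:limit}.

By \eqref{eq:three} and \eqref{eq:limit}, every interval $(t_{jl},t_{j,l+1})$ is a well of $\lambda_{\min}(Y_\varepsilon)$ for small $\varepsilon$. There are $\sum_{j=1}^k(2j-1)=k^2$ such intervals.
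\end{proof}

\begin{theorem}\label{th:model}
If $r\ge2$ and $10r\le d_1\le\dots\le d_r$, then
\[
W(d_1,\dots,d_r)\ge\prod_{j=1}^r\frac{d_j}{20r}.
\]
Moreover, $W(1,d)\ge(d-8)/6$ for all $d\ge3$.
\end{theorem}

\begin{proof}
Put $k=\lfloor d_1/(10r)\rfloor\ge1$ and $e_j=\lfloor d_j/(10rk)\rfloor\ge1$. Let $\tau_j$ be $k+2$ times the Chebyshev polynomial of degree $e_j$. It maps each of $e_j$ disjoint open intervals monotonically onto $(-k-2,k+2)$. Let $Y$ be as in Lemma \ref{le:eigen}, and write $\pi(s)=(s-1)\cdots(s-k)=\sum_{i=0}^k\pi_is^i$.

We use the variables $\xi\in\R^k$, $s_2,\dots,s_r$, and $\zeta_{ji}$ for $3\le j\le r$ and $1\le i\le k$. Their number is $a=(r-1)(k+1)$, so $a+2\le2rk$. With $\zeta_{j0}:=1$, define
\begin{align*}
\varphi&=\xi^TY(\tau_2(s_2))\,\xi+\sum_{j=3}^r\Big(\sum_{i=0}^k\pi_i\zeta_{ji}\Big)^2,\\
\psi&=(\|\xi\|^2-1)^2+\sum_{j=3}^r\sum_{i=1}^k\big(\zeta_{ji}-\tau_j(s_j)\zeta_{j,i-1}\big)^2.
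\end{align*}
The set $\{\psi=0\}$ is parametrized by a unit vector $\xi$ and by $s_2,\dots,s_r$. On it,
\[
\varphi=\xi^TY(\tau_2(s_2))\,\xi+\sum_{j=3}^r\pi(\tau_j(s_j))^2.
\]
The first term has $k^2e_2$ disjoint wells in $(\xi,s_2)$, by Lemmas \ref{le:eigen} and \ref{le:wells}(c). The term with index $j$ has $ke_j$ disjoint wells in $s_j$. By Lemma \ref{le:wells}(d) and (b), for large $K$,
\[
w(\varphi+K\psi)\ge k\prod_{j=2}^r(ke_j)\ge\prod_{j=1}^r\frac{d_j}{20r}.
\]
The function $\varphi+K\psi$ has the form required in Lemma \ref{le:degree}, with $L_j=4e_j$. Since $a\le d_1$ and $(a+2)(L_j+1)\le10rke_j\le d_j$, the first assertion follows.

For the second, use Lemma \ref{le:degree} with $a=1$, $k=0$, $r=2$ and $L_2=\lfloor d/3\rfloor-1$. It applies to every univariate polynomial of degree at most $L_2$. Such a polynomial can have $\lfloor L_2/2\rfloor\ge(d-8)/6$ disjoint wells.
\end{proof}

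\subsection{On the problem $(QPE)$}

For $x\in X$, define the homogeneous quadratic map
\[
\Phi_x:T_x\to\R^m,\qquad\Phi_x(u)=(u^TA_1u,\dots,u^TA_mu).
\]
We call $u$ and $v$ \emph{conjugate} if $u^TA_iv=0$ for $i=1,\dots,m$. Since $T_x$ has codimension $m$,
\begin{equation}\label{eq:rank}
\rank(\mu^T\Phi_x)\ge\rank A(\mu)-2m.
\end{equation}

Fix $\bar x\in X$ and a matrix $C$ with $J(\bar x)^TC=-I$. The formula $x=\bar x+t+Cz$, with $t\in T_{\bar x}$ and $z\in\R^m$, defines affine coordinates on $\R^n$. In these coordinates $f_i=-z_i+(t+Cz)^TA_i(t+Cz)$. So near $\bar x$, the set $X$ is the graph of an analytic map
\begin{equation}\label{eq:graph}
z(t)=\Phi_{\bar x}(t)+O(\|t\|^3).
\end{equation}

\begin{lemma}\label{le:local}
Suppose that a linear map $E:\R^{d_1}\times\dots\times\R^{d_r}\to T_{\bar x}$ and linearly independent vectors $\nu_1,\dots,\nu_r\in\R^m$ satisfy
\[
\Phi_{\bar x}(E(t_1,\dots,t_r))=\sum_{j=1}^r\|t_j\|^2\nu_j.
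\]
Then $\ell(X)\ge W(d_1,\dots,d_r)$.
\end{lemma}

\begin{proof}
The hypothesis forces $E$ to be injective. Let $P$ be a linear left inverse of $E$. Let $\Gamma:\R^m\to\R^r$ be a linear map that sends $\nu_j$ to the $j$th unit vector. Take a model function with $N$ disjoint wells, given by a quadratic $Q$. Under $E$, it is the restriction of $Q(Pu,\Gamma\Phi_{\bar x}(u))$ to the range of $E$. Put
\[
\tilde Q(u,z)=Q(Pu,\Gamma z)+K\|u-EPu\|^2.
\]
By Lemma \ref{le:wells}(b), $\tilde Q(u,\Phi_{\bar x}(u))$ has $N$ disjoint wells on $T_{\bar x}$ for large $K$.

Now let $f_0=\tilde Q(t/\varepsilon,z/\varepsilon^2)$, which is a quadratic function of $x$. In the chart $t=\varepsilon u$ of $X$ it equals $\tilde Q(u,z(\varepsilon u)/\varepsilon^2)$. As $\varepsilon\to0$, the chart domains exhaust $T_{\bar x}$. By \eqref{eq:graph}, the function converges to $\tilde Q(u,\Phi_{\bar x}(u))$ uniformly on compact sets. Lemmas \ref{le:wells}(a) and \ref{le:generic} give $\ell(X)\ge N$.
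\end{proof}

To construct $E$, we use Tverberg's theorem \cite{tverberg}: any family of at least $(q-1)m+1$ points in an affine space of dimension $m-1$ can be partitioned into $q$ subfamilies whose convex hulls have a common point. The argument of the next lemma is that of Knill, Laflamme and Viola \cite{klv}, who used it to construct quantum codes.

\begin{lemma}\label{le:round}
If $\mu^T\Phi_x$ has rank $\kappa\ge1$, there are a subspace $S\subseteq T_x$ with $\dim S\ge\kappa/(2m^2)$, a Euclidean norm $|\cdot|$ on $S$, and a vector $\nu\in\R^m$ such that $\mu^T\nu\ne0$ and $\Phi_x(u)=|u|^2\nu$ on $S$.
\end{lemma}

\begin{proof}
After changing the sign of $\mu$ if necessary, $\mu^T\Phi_x$ is positive definite on a subspace of dimension $D\ge\kappa/2$. Conjugacy to one vector imposes at most $m$ linear conditions. So this subspace contains $N=\lceil D/m\rceil$ pairwise conjugate vectors $u_l$ with $\mu^T\Phi_x(u_l)=1$.

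The points $\Phi_x(u_l)$ lie in an affine hyperplane of $\R^m$. Put $q=\lceil N/m\rceil\ge\kappa/(2m^2)$. Tverberg's theorem gives disjoint index sets $\mathcal I_1,\dots,\mathcal I_q$ and a vector $\nu$ that is a convex combination $\sum_{l\in\mathcal I_p}\alpha_l\Phi_x(u_l)$ for each $p$. The vectors $v_p=\sum_{l\in\mathcal I_p}\sqrt{\alpha_l}\,u_l$ are pairwise conjugate and satisfy $\Phi_x(v_p)=\nu$. Since $\mu^T\nu=1$, they are linearly independent. Take them as an orthonormal basis of $S$.
\end{proof}

The last lemma identifies the case in which a second paraboloid cannot be found. It is a form of the classical reduction of codimension for submanifolds; compare \cite{allendoerfer}.

\begin{lemma}\label{le:codim}
Suppose that $\rho_m\ge2m+2$, and that for each $x\in X$ the values of $\Phi_x$ span at most a line. Then $X$ is of hypersurface type.
\end{lemma}

\begin{proof}
Fix $\bar x\in X$ and put $x(t)=\bar x+t+Cz(t)$. Differentiating the constraints twice gives, for small $t$,
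\[
z''(t)[u,u]=-2\big(J(x(t))^TC\big)^{-1}\Phi_{x(t)}(x'(t)u).
\]
So the Hessians $\nabla^2z_1(t),\dots,\nabla^2z_m(t)$ are all multiples of one matrix. By \eqref{eq:rank}, one of them, say $\nabla^2z_m$, has rank at least two near $t=0$. Hence $\nabla^2z_i=\gamma_i\nabla^2z_m$ with analytic scalar functions $\gamma_i$. The symmetry of third derivatives yields
\[
\partial_k\gamma_i\;\partial_j\partial_lz_m=\partial_j\gamma_i\;\partial_k\partial_lz_m\qquad\text{for all }j,k,l.
\]
If $\nabla\gamma_i\ne0$, every column of $\nabla^2z_m$ would be a multiple of it, contrary to the rank bound. So $\gamma_i$ is constant, and $z_i-\gamma_iz_m$ is an affine function of $t$ for each $i<m$. These are $m-1$ independent affine equations that hold on $X$ near $\bar x$. By analyticity they hold on the whole component of $\bar x$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
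Let $f_1,\dots,f_m$ be arbitrary quadratic functions on $\R^n$. Let $X$ be a nonempty relatively open subset of the set of regular feasible points of $(QPE)$.

\noindent{\bf(i)} If $X$ is of hypersurface type, then $\ell(X)\le3\cdot2^{m-1}$. For each $m$, some such $X$ attains this bound.

\noindent{\bf(ii)} If $X$ is not of hypersurface type, then
\[
(200m^5)^{-m}\prod_{i=1}^m(1+\rho_i)\ \le\ \ell(X)\ \le\ 2^m\,m!\prod_{i=1}^m(1+\rho_i).
\]
\end{theorem}

\begin{proof}
By Lemmas \ref{le:upper} and \ref{le:hyper} and Example \ref{ex:tight}, only the lower bound in (ii) remains. In that case $m\ge2$. Call an index $i$ \emph{large} if $\rho_i\ge40m^5$. The large indices are $m-r+1,\dots,m$ for some $r\ge0$. Every other index has $1+\rho_i\le40m^5$, so it suffices to show that
\begin{equation}\label{eq:goal}
\ell(X)\ge\prod_{i\text{ large}}\frac{1+\rho_i}{200m^5}.
\end{equation}

\emph{Case 1: $r=0$.} The squared distance to a point of $X$ shows that $\ell(X)\ge1$.

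\emph{Case 2: $r\ge2$.} Fix any $\bar x\in X$. We choose subspaces $S_i\subseteq T_{\bar x}$ and vectors $\nu_i$ for the large indices, in decreasing order of $i$. The vectors $\mu$ orthogonal to $\nu_{i+1},\dots,\nu_m$ form a space of dimension at least $i$. By the definition of $\rho_i$, one of them has $\rank A(\mu)\ge\rho_i$. By \eqref{eq:rank}, the form $\mu^T\Phi_{\bar x}$ has rank at least $\rho_i/2$. Lemma \ref{le:round} gives $S_i$ and $\nu_i$ with
\[
\dim S_i\ge\frac{\rho_i}{4m^2},\qquad\Phi_{\bar x}(u)=|u|^2\nu_i\ \text{ on }S_i,\qquad\mu^T\nu_i\ne0.
\]
The last condition makes the vectors $\nu_i$ linearly independent.

Put $d_i=\lfloor\rho_i/(4m^4)\rfloor$. These integers are nondecreasing, and they satisfy $d_i\ge10m$, $d_i\ge\rho_i/(8m^4)$ and $\dim S_i\ge m^2d_i$. Now go through the large indices in increasing order. Choose a $d_i$-dimensional subspace of $S_i$ that is conjugate to all the subspaces chosen before it in this second pass. This is possible, because conjugacy imposes at most $m(m-1)d_i$ linear conditions. Orthonormal bases of the chosen subspaces define a map $E$ as in Lemma \ref{le:local}. By Theorem \ref{th:model},
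\[
\ell(X)\ge\prod_{i\text{ large}}\frac{d_i}{20m}\ge\prod_{i\text{ large}}\frac{\rho_i}{160m^5},
\]
which implies \eqref{eq:goal}.

\emph{Case 3: $r=1$.} Since $X$ is not of hypersurface type, Lemma \ref{le:codim} gives a point $\bar x$ at which the values of $\Phi_{\bar x}$ span at least a plane. Choose $S_m$ and $\nu_m$ as in Case 2, and put $D=\dim S_m\ge\rho_m/(4m^2)\ge10m^3$. Choose $u\in T_{\bar x}$ such that $\Phi_{\bar x}(u)$ and $\nu_m$ are linearly independent. The vectors of $S_m$ conjugate to $u$ form a subspace of dimension at least $D-m$. Apply Lemma \ref{le:local} to the line $\R u$ and this subspace. Together with Theorem \ref{th:model}, it gives
\[
\ell(X)\ge W(1,D-m)\ge\frac{D-m-8}6\ge\frac D{12}\ge\frac{\rho_m}{48m^2}.
\]
This also implies \eqref{eq:goal}.
\end{proof}

\begin{remark}
By Remark \ref{re:complex}, in case (ii) $\ell(X)$ is at least a fraction $m^{-O(m)}$ of the number of regular nondegenerate complex KKT points of any objective. The unbounded gap between the two counts for a single quadric therefore occurs only for sets of hypersurface type.

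Joint definiteness does not restore a small bound. If some $A(\mu)$ is positive definite, adding a combination of the constraints makes any objective strictly convex, or strictly concave, without changing it on $X$.
\end{remark}

\begin{example}
Let $X$ be the product of the unit spheres in $\R^{n_1},\dots,\R^{n_m}$, with $m\ge2$ and $2\le n_1\le\dots\le n_m$. It is connected and spans the whole space, so it is not of hypersurface type. Here $\rho_i=n_i$. Hence, for fixed $m$, $\ell(X)$ has order $n_1n_2\cdots n_m$, although each factor carries at most two strict local minimizers. Even the product of a circle and a sphere admits no dimension-free bound.
\end{example}

\begin{example}
If $X$ is of hypersurface type, then $z(t)$ in \eqref{eq:graph} takes its values in a line. So $m-1$ independent vectors $\mu$ satisfy $\mu^T\Phi_{\bar x}=0$, and \eqref{eq:rank} gives $\rho_{m-1}\le2m$. On the other hand, almost every tuple $(A_1,\dots,A_m)$ has $\rho_1>n-m$, because the symmetric matrices of corank at least $m$ have codimension at least $m$.

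Thus for $m\ge2$ and $n\ge3m$, almost every choice of Hessians gives $\ell(X)\ge\big((n-m)/(200m^5)\big)^m$. This holds for all $b_i$ and $c_i$ that admit a regular feasible point. The count in \cite{nie} and a perturbation of the data give $\ell(X)\le2^m\binom nm$. Hence the lower constant in Theorem \ref{th:main}(ii) cannot exceed $2^m/m!$, and its form $m^{-O(m)}$ cannot be improved.
\end{example}

\section{Inequality constraints and the CDT subproblem}\label{sec:cdt}

Let $F\ne\emptyset$ be the feasible set of $(QP)$. For $\mathcal I\subseteq\{1,\dots,m\}$, let $X_{\mathcal I}$ be the set of regular points of $F$ whose active set is $\mathcal I$. When $\mathcal I$ and $X_{\mathcal I}$ are nonempty, Theorem \ref{th:main} applies to $X_{\mathcal I}$ and the equations $f_i=0$, $i\in\mathcal I$. Let $\Pi^*$ be the largest value of $\Pi$ among those $X_{\mathcal I}$ that fall under case (ii), and put $\Pi^*=1$ if there are none.

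\begin{corollary}\label{co:ineq}
One always has $\ell(F)\ge(200m^5)^{-m}\Pi^*$. If $m\ge2$ and all points of $F$ are regular, then also $\ell(F)\le4^m\,m!\,\Pi^*$.
\end{corollary}

\begin{proof}
Clearly $\ell(F)\ge1$. Take finitely many nondegenerate local minimizers of $f_0$ on $X_{\mathcal I}$, and replace $f_0$ by $f_0-K\sum_{i\in\mathcal I}f_i$. This adds $K$ to each active multiplier and leaves the Hessian of the Lagrangian unchanged. For large $K$, all these points satisfy strict complementarity and the second-order sufficient condition for $(QP)$. Hence $\ell(F)\ge\ell(X_{\mathcal I})$, which gives the lower bound.

If all points are regular, every strict local minimizer on $F$ is one on some $X_{\mathcal I}$. There are $2^m$ index sets. Each has $\ell(X_{\mathcal I})\le2^mm!\,\Pi^*$, by Theorem \ref{th:main} and the bound $\ell(X_\emptyset)\le1$.
\end{proof}

For two ellipsoids, the irregular points can be included and the exceptional pairs can be listed.

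\begin{theorem}\label{th:cdt}
Let $n\ge3$. Let $E_i=\{f_i\le0\}$, $i=1,2$, be ellipsoids with $A_i\succ0$ and nonempty interiors, and suppose that $F=E_1\cap E_2\ne\emptyset$. Put $\rho=\min_{\lambda\in\R}\rank(A_2-\lambda A_1)$.

\noindent{\bf(i)} Suppose that $f_2$ does not take both signs on $\partial E_1$, or that $f_2-\lambda f_1$ is a product of two real polynomials of degree at most one for some $\lambda\in\R$. Then $\ell(F)\le8$.

\noindent{\bf(ii)} In all other cases $\rho\ge1$ and
\[
c\,n\rho\ \le\ \ell(F)\ \le\ 24\,n\rho,
\]
where $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
The boundary of an ellipsoid of any dimension has $\ell\le2$. Indeed, the minimizers in Lemma \ref{le:generic}(iii) include at most one global minimizer, and at most one local-nonglobal minimizer by \cite{martinez}. Also, an objective with a strict local minimizer in the interior of $F$ is strictly convex, and so has no other local minimizer on $F$.

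(i) If $f_2\le0$ on $\partial E_1$, then $F=E_1$. If $f_2\ge0$ on $\partial E_1$, the interior of $E_2$ lies inside or outside $E_1$, so $F$ is $E_2$ or a point. In these cases $\ell(F)\le2$. In the remaining case, $f_2-\lambda f_1$ is a nonzero product of affine functions. Then $\partial E_1\cap\partial E_2$ is the union of at most two hyperplane sections of $\partial E_1$. Each strict local minimizer on the boundary of $F$ is a strict local minimizer on $\partial E_1$, on $\partial E_2$, or on one of these sections. Hence $\ell(F)\le8$.

(ii) We have $\rho\ge1$, since otherwise some $f_2-\lambda f_1$ would be affine. Take a plane through two points of $\partial E_1$ at which $f_2$ has opposite signs. It cuts $\partial E_1$ in an ellipse, on which $f_2$ is a trigonometric polynomial of degree at most two. This polynomial has at most four zeros, counted with multiplicity, and at least two zeros of odd multiplicity. So it has a simple zero, which is a regular point. Thus $X_{\{1,2\}}\ne\emptyset$.

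Suppose that a component of $X_{\{1,2\}}$ lies in a hyperplane $\{h=0\}$. Since $n\ge3$, the restriction of $f_1$ to this hyperplane is irreducible, and $f_2$ vanishes on an open piece of the quadric that it defines. Then $h$ divides $f_2-\lambda f_1$ for some $\lambda$, which is excluded. So $X_{\{1,2\}}$ is not of hypersurface type. We have $\rho_1=\rho$. We also have $\rho_2\ge n/2$, because $A_1$ is a combination of two matrices of rank at most $\rho_2$. Corollary \ref{co:ineq} gives the lower bound.

For the upper bound, let $x^1,\dots,x^N$ be strict local minimizers of $f_0$ on $F$. Choose disjoint closed balls $B_p$ centered at $x^p$ such that $f_0>f_0(x^p)$ on $F\cap\partial B_p$. By compactness, this inequality persists when $F$ is replaced by $F'=\{f_1\le\delta_1,\ f_2\le\delta_2\}$ with small $\delta_1,\delta_2>0$. So $f_0$ has $N$ disjoint wells on $F'$.

By Sard's theorem we can choose $\delta_1,\delta_2$ so that all points of $F'$ are regular. Perturb $f_0$ as in Lemma \ref{le:generic}, for all active sets at once. Each well then contains a strict local minimizer on one of the four pieces into which the active sets divide $F'$. Lemma \ref{le:upper} now gives
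\[
N\le1+2+2+8(1+\rho)(1+n)\le24\,n\rho.\qedhere
\]
\end{proof}

\begin{example}
Let $n\ge4$ and $f_1=\|x\|^2-1$. For $f_2=f_1+x_1^2-x_2^2$, every quadratic objective has at most $8$ strict local minimizers on $F$. For $f_2=f_1+x_1^2-x_2$, the Hessians differ only by a matrix of rank one, yet $\ell(F)$ has order $n$. If $A_2\succ0$ has distinct eigenvalues and $f_2$ takes both signs on the unit sphere, then $\ell(F)$ has order $n^2$.
\end{example}

\begin{remark}
Theorems \ref{th:main}(ii) and \ref{th:cdt}(ii) determine orders of magnitude, and the constants have not been optimized. The objectives that give the lower bounds arise from successive limits and may be very badly scaled. The results do not describe the number of local minimizers of a typical objective.
\end{remark}

\end{document}
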